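# Beyond the Square-Root Rate for the Smoothed Conditional Value-at-Risk: PDE-Constrained Problems with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse optimal controls are often computed by smoothing the conditional value-at-risk with a parameter $\varepsilon$. Kouri and Surowiec bounded the resulting error in the minimizer by $C\varepsilon^{1/2}$ under a strong convexity condition at the solution. We raise the exponent and remove that condition for generic data. The distribution of the uncertain inputs is arbitrary. We assume that the tracking term is uniformly analytic in the PDE load and satisfies certain compactness conditions. We verify this for linear and cubic elliptic equations in dimension $d\le3$ and for the steady Burgers equation.

For smoothing kernels with at least cubic decay, almost every probability level, and almost every Gaussian shift of the load, the minimizer is unique and global minimizers of the smoothed problems converge to it at the rate $\varepsilon^{1-\eta}$ for every $\eta>0$. For linear PDEs, the error averaged locally over the data is $O(\varepsilon)$. These rates hold for the value-at-risk and the states, and for the controls in a norm determined by the Gaussian measure. In $L^2$, the exponent for the controls can be taken arbitrarily close to $1$ if $d\le2$ and to $2/3$ if $d=3$. Examples show that the generic exponent cannot exceed $1$ and that no exponent above $1/2$ holds for all data.

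**Key words.** PDE optimization, conditional value-at-risk, smoothing, convergence rates, integral geometry

**AMS subject classifications.** 49K40, 49M20, 90C15, 90C31

## 1. Introduction

This paper concerns the error made by smoothing the conditional value-at-risk (CVaR) in optimal control problems governed by PDEs with uncertain inputs. By the formula of Rockafellar and Uryasev [15], such a problem is a joint minimization over a control $z$ and a scalar $t$, which represents the value-at-risk. The objective contains the nonsmooth function $(\cdot)^+$.

Kouri and Surowiec [12] replace $(\cdot)^+$ by a mollification of width $\varepsilon$, following [3]. Their Theorem 4.13 bounds the error in $(t,z)$ by $C\varepsilon^{1/2}$, provided that the smoothed objective is strongly convex, in a directional sense, between the two minimizers. Their experiments show total-error exponents of about $1.2$ and $0.87$. Later work treats other risk measures and smoothings [10, 13] and consistency under sampling [14].

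Faster rates are known in finite dimensions when more is assumed about the solution or the distribution. Bach [1, Prop. 3] obtains a first-order expansion for smoothed polyhedral problems under strict complementarity and a rank condition. For quantile regression and related residual losses with regular conditional densities, the displacement is of first or higher order, depending on the kernel [4, 9]. Such hypotheses are hard to check at an unknown optimal control. They can also fail, because minimizing CVaR can create an atom at the quantile.

We make no assumption on the distribution and no growth or nondegeneracy assumption at the solution. Instead we require analytic dependence on the load (Assumption 2.1), and we exclude a null set of pairs $(\beta,g)$. Here $\beta$ is the probability level and $g$ is a shift of the forcing term. The shift is the same in every scenario, so it does not smooth the law of the tracking term. We prove three results.

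- For linear PDEs, the error integrated over $\beta\le\beta_0<1$ and over bounded Gaussian shifts is at most $C\varepsilon$ (Theorem 4.5). The constant is independent of the distribution, and hence of the sample size in a Monte Carlo approximation.
- For nonlinear PDEs, without any convexity, the error of global minimizers is $O(\varepsilon^{1-\eta})$ for almost every $(\beta,g)$ and every $\eta>0$ (Theorem 5.2). This needs a decay condition on the kernel, which all three smoothings in [12] satisfy.
- The exponent $1$ cannot be increased. If no data are excluded, neither can the exponent $1/2$ (Proposition 6.3).

The error is measured in the norm of [12] when the control operator is Hilbert–Schmidt. This covers both equations solved numerically there. Otherwise the control component is measured in a weaker norm, and Corollary 6.2 gives the resulting $L^2$ rates. To our knowledge, these are the first bounds for this problem with exponent above $1/2$ that allow an arbitrary distribution.

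The proof estimates the average length of the path of minimizers, and it uses several existing ideas. Averaging over Gaussian perturbations is the viewpoint of smoothed analysis [16]. Generic regularity under linear perturbations is established for semialgebraic problems in [7]. Integral geometry and Bézout's theorem are applied to the central path of linear programming in [5]. Lemma 4.2 rests on the determinantal expansion of ridge regression; see [6]. Lemma 4.3 is a higher-codimension form of Kane's argument for Gaussian surface area [11]. Applying Bézout bounds to Taylor approximants is Yomdin's method [17].

Sections 2 and 3 describe the problem and its smoothing. Section 4 treats convex problems, and Section 5 removes convexity. Section 6 verifies the assumptions for specific PDEs and gives the lower bounds.

## 2. Problem Formulation

Let $(\Xi,\mathbb P)$ be any probability space, with expectation $\mathbb E$. Our model equation, on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with $d\le3$, is
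$$-\nabla\cdot(\kappa(\xi)\nabla u)+\kappa_1(\xi)u^3=f(\xi)+y\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
The load $y$ is the sum of the shift $g$ and the control. The tracking term is
$$T(\xi,y)=\int_{\Omega_o}(u(\xi,x;y)-\bar u(x))^2\,dx. \tag{2.2}$$

The analysis uses only the following structure. The control space $\mathcal Z$ and the load space $\mathcal X$ are separable real Hilbert spaces. The control operator $B:\mathcal Z\to\mathcal X$ is compact and injective. We write $Be_j=s_j\phi_j$, where $s_j>0$, $(e_j)$ is an orthonormal basis of $\mathcal Z$, and $(\phi_j)$ is orthonormal in $\mathcal X$. Let $z_j=\langle z,e_j\rangle$, and let $\Pi_n$ be the orthogonal projection onto $\mathcal Z_n=\operatorname{span}(e_1,\dots,e_n)\cong\mathbb R^n$.

Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, with expectation $\mathbf E$. The *Gaussian width* $\mathcal W(S)$ of a set $S$ in a Hilbert space is the supremum of $\mathbf E\max_{p\in S_0}|\sum_j\zeta_jp_j|$ over finite $S_0\subset S$, where the $p_j$ are orthonormal coordinates. It is subadditive under sums of sets. For a bounded linear operator $M$ and the unit ball $\mathbb B$,
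$$\mathcal W(MS)\le\|M\|\,\mathcal W(S),\qquad \sqrt{2/\pi}\,\|M\|_{HS}\le\mathcal W(M\mathbb B)\le\|M\|_{HS}. \tag{2.3}$$
The first bound is the Sudakov–Fernique inequality [2]. The others follow from Jensen's inequality.

**Assumption 2.1.** *There is $\nu\in[0,1]$ with $\sum_js_j^{2+2\nu}<\infty$. The function $T:\Xi\times\mathcal X\to[0,\infty)$ is measurable in $\xi$ and smooth in $y$. There is a nondecreasing function $L\ge2$ such that, for all $R>0$, $\xi\in\Xi$ and $\|y\|\le R$:*

1. *$T(\xi,y)\le L(R)$, and $\|\partial_y^kT(\xi,y)\|\le k!\,L(R)^k$ for $k\ge1$;*
2. *$B^*\nabla^2T(\xi,y)B$ has trace norm at most $L(R)$;*
3. *the set $\{(B^*B)^{-\nu/2}B^*\nabla T(\xi,y'):\|y'\|\le R\}$ has Gaussian width at most $L(R)$.*

If $B$ is Hilbert–Schmidt, we may take $\nu=0$. Items 2 and 3 then follow from item 1 after enlarging $L$.

Fix any $\sigma>0$, and let $\mu$ be the law of
$$g=\sigma\sum_js_j^{\nu}\zeta_j\,Be_j\in\mathcal X.$$
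"Almost every $(\beta,g)$" refers to the product of Lebesgue measure on $(0,1)$ and $\mu$. For $x=(t,z)\in\mathbb R\times\mathcal Z$ we set
$$\|x\|_\nu^2=t^2+\sum_js_j^{2\nu}z_j^2 .$$
For $\nu=0$, this is the norm in [12, Th. 4.13].

## 3. The Smoothed Conditional Value-At-Risk

**Assumption 3.1.** *The kernel $\delta$ is a bounded continuous probability density on $\mathbb R$, $\int|r|\delta(r)\,dr<\infty$, and $\{\delta>0\}$ is an interval.*

Assumptions 2.1 and 3.1 are in force through Section 5. For nonlinear PDEs we will also require
$$\delta(r)\le K(1+|r|)^{-3}\quad\text{for some }K. \tag{3.1}$$
Let $G$ be the distribution function of $\delta$. For $\varepsilon\ge0$ put $(a)^+_\varepsilon=\int(a-\varepsilon r)^+\delta(r)\,dr$. Throughout, $\gamma=1-\beta$. The objective is
$$J_\varepsilon(t,z)=\frac12\Big(t+\frac1\gamma\,\mathbb E\big[(T(\cdot,g+Bz)-t)^+_\varepsilon\big]\Big)+\frac\alpha2\|z\|^2,\qquad\alpha>0.$$
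Thus $J_0$ is the CVaR objective of [12] with the forcing shifted by $g$, and $J_\varepsilon$ is its smoothing. Minimizers are always global. We have
$$|J_\varepsilon-J_0|\le\frac{\varepsilon}{2\gamma}\int|r|\delta(r)\,dr. \tag{3.2}$$
Define
$$\mathcal R_\varepsilon(y)=\min_t\big\{t+\gamma^{-1}\mathbb E[(T(\cdot,y)-t)_\varepsilon^+]\big\},\qquad \rho(R)=\sqrt{L(R)/\alpha},\qquad R^+=R+\|B\|(\rho(R)+1).$$

**Lemma 3.2.** *Let $\|g\|\le R$ and $\varepsilon\ge0$. Then $J_\varepsilon$ has a minimizer, and every minimizer satisfies $\|z\|\le\rho(R)$. If $x=(t,z)$ and $x'=(t',z')$ are minimizers for two values of $\varepsilon$, then*
$$\|z-z'\|\le (L(R^+)/\alpha)^{\nu/(1+\nu)}\,\|x-x'\|_\nu^{1/(1+\nu)}. \tag{3.3}$$

*Proof.* Smoothed CVaR is monotone and translation equivariant [12, Props. 4.4, 4.6]. Hence $\mathcal R_\varepsilon$ is $L(R')$-Lipschitz on each ball of radius $R'$ about the origin, and $\mathcal R_\varepsilon(g)\le\mathcal R_\varepsilon(y)+L(R)$ for all $y$. Comparison with $z=0$ gives the bound on $z$, and compactness of $B$ gives existence.

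Comparing $z$ with $z\pm\tau h$ as $\tau\downarrow0$ yields $2\alpha|\langle z,h\rangle|\le L(R^+)\|Bh\|$. Therefore $\sum s_j^{-2}z_j^2\le(L(R^+)/2\alpha)^2$, and Hölder's inequality gives (3.3). ∎

We call $(\beta,g)$ *regular* if the concave function
$$\gamma\mapsto2\gamma\min J_0=\min_{t,z}\big\{\gamma(t+\alpha\|z\|^2)+\mathbb E[(T(\cdot,g+Bz)-t)^+]\big\} \tag{3.4}$$
is differentiable at $1-\beta$. For each $g$ this excludes at most countably many $\beta$. Since (3.4) is also continuous in $g$, the regular pairs form a Borel set.

## 4. Convex Problems

Fix $R>0$ and $\beta_0\in(0,1)$. Write $\gamma_0=1-\beta_0$, $\rho=\rho(R)$ and $L=L(R^+)$. In this section we suppose that
$$B^*\nabla^2T(\xi,y)B\succeq-\alpha\gamma_0I\qquad\text{for all }\xi\text{ and }\|y\|\le R^+. \tag{4.1}$$
For a linear PDE, $T(\xi,\cdot)$ is a convex quadratic, so (4.1) holds for all $R$ and $\beta_0$.

**Lemma 4.1.** *Let (4.1) hold, and let $\beta\le\beta_0$, $\|g\|\le R$ and $\varepsilon\ge0$. The optimal control $z_\varepsilon$ is unique, and*
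$$J_\varepsilon(t,z)-\min J_\varepsilon\ge\tfrac\alpha4\|z-z_\varepsilon\|^2\qquad\text{for }t\in\mathbb R,\ \|z\|\le\rho+1. \tag{4.2}$$
*If $(\beta,g)$ is regular, the minimizer $x_\varepsilon=(t_\varepsilon,z_\varepsilon)$ is unique and is the limit of every minimizing sequence with $\|z\|\le\rho$. In that case, for $\varepsilon>0$,*
$$\mathbb E\big[\delta\big((T(\cdot,g+Bz_\varepsilon)-t_\varepsilon)/\varepsilon\big)\big]>0. \tag{4.3}$$

*Proof.* For $\varepsilon>0$, differentiating twice and using (4.1) shows that $J_\varepsilon-\frac\alpha4\|z\|^2$ is convex on $\mathbb R\times\{\|z\|\le\rho+1\}$. By (3.2) the same holds for $\varepsilon=0$. This gives (4.2) and the uniqueness of $z_\varepsilon$.

Let $(\beta,g)$ be regular. For every minimizer of $J_0$, the number $t+\alpha\|z\|^2$ is a supergradient of (3.4). Hence $t_0$ is unique.

Suppose that (4.3) fails at some minimizer of $J_\varepsilon$. Then $r=(T-t_\varepsilon)/\varepsilon$ almost surely avoids the open interval $\{\delta>0\}$. For each $\tau$ in that interval, $G(r)=1_{\{r>\tau\}}$ and $|r-\tau|$ is bounded away from zero. So $J_0$ is differentiable at $(t_\varepsilon+\varepsilon\tau,z_\varepsilon)$, with gradient $\nabla J_\varepsilon(x_\varepsilon)=0$. By convexity all these points minimize $J_0$, a contradiction.

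Thus (4.3) holds. It says that $\partial_{tt}J_\varepsilon>0$ at a minimizer, so $t_\varepsilon$ is unique. Minimizing sequences converge by (4.2), coercivity in $t$, and uniqueness. ∎

In particular, $x_\varepsilon$ depends continuously on $\varepsilon\ge0$ and on the regular pair $(\beta,g)$.

### 4.1. Two Volume Estimates

For $p_0,\dots,p_k\in\mathbb R^{1+n}$, consider the matrix with these columns. Let $\Delta(p_0,\dots,p_k)$ be the vector of its minors of order $k+1$ that use the first row. Equivalently, $\Delta$ is the contraction of $p_0\wedge\dots\wedge p_k$ with the first unit vector. It is multilinear and alternating, and
$$|\Delta(p_0,\dots,p_k)|\le\prod_i|p_i|,\qquad|\Delta(p_0,\dots,p_k,(0,a))|\le|a|\,|\Delta(p_0,\dots,p_k)|. \tag{4.4}$$
For $a_i\in\mathbb R^n$ put
$$\operatorname{vol}(a_0,\dots,a_k)=|\Delta((-1,a_0),\dots,(-1,a_k))|.$$
This is the $k$-volume of the parallelepiped spanned by the vectors $a_i-a_0$. It equals $1$ if $k=0$.

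**Lemma 4.2.** *Let $A$ and $\Sigma$ be symmetric positive definite $n\times n$ matrices, and let $D=\operatorname{diag}(1,\Sigma)$. Let $w\ge0$, $r\in\mathbb R$ and $a\in\mathbb R^n$ be bounded random variables with $\mathbb Ew>0$. Put $c=(-1,a)$ and $H=\operatorname{diag}(0,A)+\mathbb E[wcc^\top]$. If $\Lambda\ge1$ bounds both $\|\Sigma^{-1}A^{-1}\Sigma\|$ and $|(-1,\Sigma^{-1}A^{-1}a)|$, then*
$$\frac{\det H}{\det A}\,\big|DH^{-1}\mathbb E[wrc]\big|\le\sum_{k=0}^n\frac{\Lambda^{k+1}}{k!}\,\mathbb E\big[|r_0|\,w_0\cdots w_k\operatorname{vol}(\Sigma a_0,\dots,\Sigma a_k)\big],$$
*where the $(w_i,r_i,a_i)$ are independent copies of $(w,r,a)$.*

*Proof.* The matrix $H$ is positive definite. For a unit vector $h$, let $H_\tau=H+\tau\,\mathbb E[wrc](Dh)^\top$. Then
$$\frac{d}{d\tau}\Big|_{\tau=0}\det H_\tau=\det H\,\langle h,DH^{-1}\mathbb E[wrc]\rangle.$$
With $M=\operatorname{diag}(1,\Sigma^{-1}A^{-1})$ we have
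$$DH_\tau M^\top=\operatorname{diag}(0,I)+\mathbb E[w\,p\,p'^\top],\qquad p=Dc,\quad p'=Mc+\tau rMDh.$$
The left side has determinant $\det H_\tau/\det A$. The determinant of the right side is the sum of those principal minors of $\mathbb E[wpp'^\top]$ that contain the first index. The Cauchy–Binet formula for integrals therefore gives
$$\frac{\det H_\tau}{\det A}=\sum_{k=0}^n\frac1{(k+1)!}\,\mathbb E\big[w_0\cdots w_k\langle\Delta(p_0,\dots,p_k),\Delta(p'_0,\dots,p'_k)\rangle\big].$$
Both $|Mc|$ and $|MDh|$ are at most $\Lambda$. By (4.4), the derivative of $\Delta(p_0',\dots,p_k')$ at $\tau=0$ has norm at most $\Lambda^{k+1}\sum_i|r_i|$. Now use the Cauchy–Schwarz inequality and symmetry in $i$, and maximize over $h$. ∎

**Lemma 4.3.** *Let $P_0,\dots,P_k$ be polynomials on $\mathbb R^n$ of degree at most $q$, where $q\ge1$. Let $m\ge0$ be an integrable Borel function on $\mathbb R$, let $F$ be a seminorm on $\mathbb R^n$, and let $\zeta$ be a standard normal vector. Then*
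$$\mathbf E\Big[e^{F(\zeta)}\operatorname{vol}(\nabla P_0(\zeta),\dots,\nabla P_k(\zeta))\int_{\mathbb R}\prod_{i=0}^km(P_i(\zeta)-t)\,dt\Big]\le\big(q\,\|m\|_{L^1}\,\mathbf Ee^{F(\zeta)}\big)^{k+1}.$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, denote the left side by $I$ and put $Q=(P_i-P_0)_{i=1}^k$. The inner integral equals $\chi(Q(\zeta))$, where
$$\chi(u)=\int m(t)\prod_{i=1}^km(u_i+t)\,dt,\qquad\int_{\mathbb R^k}\chi=\|m\|_{L^1}^{k+1}.$$

Take independent copies $\zeta^0,\dots,\zeta^k$ of $\zeta$, and put $\zeta(\omega)=\sum\omega_i\zeta^i$ for $\omega$ in the unit sphere $S^k$. Let $\mathcal J(\omega)$ be the absolute Jacobian of $\omega\mapsto Q(\zeta(\omega))$ on $S^k$. By Bézout's theorem, the system $Q(\zeta(\omega))=u$, $|\omega|^2=1$ has at most $2q^k$ nondegenerate solutions. Since $F(\zeta(\omega))\le\sum F(\zeta^i)$, the area formula [8] gives
$$\int_{S^k}e^{F(\zeta(\omega))}\chi(Q(\zeta(\omega)))\,\mathcal J(\omega)\,d\omega\le2q^k\|m\|_{L^1}^{k+1}\prod_{i=0}^ke^{F(\zeta^i)}.$$

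For fixed $\omega$, the vector $\zeta(\omega)$ and its derivatives along an orthonormal tangent frame are independent standard normal vectors. Hence the conditional mean of $\mathcal J(\omega)$ given $\zeta(\omega)$ is $d_k\operatorname{vol}(\nabla P_0,\dots,\nabla P_k)$, evaluated at $\zeta(\omega)$. Here $d_k=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$ is the mean absolute determinant of a standard normal $k\times k$ matrix. The left side above therefore has mean $|S^k|\,d_kI=2(2\pi)^{k/2}I$, which proves the claim. ∎

### 4.2. The Average Speed of the Solution Path

The *$n$-th truncated problem* has control space $\mathcal Z_n$ and shift $Bb$ with $b\in\mathcal Z_n$. Lemma 4.1 applies to it, and we write $x^n_\varepsilon=(t^n_\varepsilon,z^n_\varepsilon)$ for its minimizer at regular pairs. Let $\Sigma=\operatorname{diag}(\sigma s_j^\nu)_{j\le n}$, and let $\varphi$ be the density of $\Sigma\zeta$.

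**Proposition 4.4.** *Let (4.1) hold. At regular pairs with $\beta\le\beta_0$ and $\|Bb\|\le R$, the path $x^n_\varepsilon$ is $C^1$ in $\varepsilon>0$. Moreover, there is $C_1>0$, depending only on $R,\beta_0,\alpha,\sigma,\nu,\|B\|,L(\cdot)$ and $\delta$, with the following property.*

*Let $0<\varepsilon\le1$ and $q\ge1$, and let $U\subset\{\|y\|\le R^+\}$ be a Borel set. Suppose that either*

- *(a) every $T(\xi,\cdot)$ is a polynomial of degree at most $q$; or*
- *(b) (3.1) holds, and for every $\xi$ there is a continuous polynomial $P$ of degree at most $q$ with $|T(\xi,\cdot)-P|\le\varepsilon$ and $\|\nabla T(\xi,\cdot)-\nabla P\|\le\varepsilon$ on $U$.*

*Then, for every $n$,*
$$\int_0^{\beta_0}\!\!\int_{\|Bb\|\le R}1_U\big(B(b+z^n_\varepsilon)\big)\,\|\partial_\varepsilon x^n_\varepsilon\|_\nu\,\varphi(b)\,db\,d\beta\le e^{C_1q}. \tag{4.5}$$

*Proof.* All constants below depend only on the quantities listed for $C_1$.

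*Step 1: the sensitivity equation.* Use the variables $(t,v)$, where $v=b+z$, and set
$$r=\frac{T(\cdot,Bv)-t}{\varepsilon},\quad\theta=G(r),\quad w=\frac{\delta(r)}\varepsilon,\quad a=\Pi_nB^*\nabla T(\cdot,Bv),\quad c=(-1,a).$$
The equation $2\gamma\nabla J_\varepsilon=0$ reads
$$\gamma-\mathbb E\theta=0,\qquad2\alpha\gamma(v-b)+\mathbb E[\theta a]=0. \tag{4.6}$$
Its derivative in $\varepsilon$ is $-\mathbb E[wrc]$. Its derivative in $(t,v)$ is
$$H=\operatorname{diag}(0,A)+\mathbb E[wcc^\top],\qquad A=2\alpha\gamma I+Q,\qquad Q=\mathbb E[\theta\,\partial_va].$$
By (4.1), $A\succeq\alpha\gamma_0I$. By (4.3), $H$ is positive definite at the minimizer. The implicit function theorem and convexity show that the path is $C^1$, with
$$\partial_\varepsilon x_\varepsilon^n=H^{-1}\mathbb E[wrc].$$

*Step 2: integration over solutions instead of data.* On the open set
$$\mathcal O=\{(t,v):\|Bv\|<R^+,\ \mathbb E\theta>\gamma_0,\ \mathbb Ew>0\},$$
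the system (4.6) defines a $C^1$ map $\Phi:(t,v)\mapsto(\gamma,b)$. The derivative of (4.6) in $(\gamma,b)$ is block triangular, with diagonal blocks $1$ and $-2\alpha\gamma I$. Hence
$$|\det\Phi'|=\frac{\det H}{(2\alpha\gamma)^n}=\frac{\det H}{\det A}\det\Big(I+\frac Q{2\alpha\gamma}\Big)\le e^{L/(2\alpha)}\,\frac{\det H}{\det A}.$$
Here we used $\operatorname{tr}Q\le\gamma L$, which follows from Assumption 2.1(2).

For almost every pair in (4.5), the minimizer belongs to $\mathcal O\cap\Phi^{-1}(\gamma,b)$. Also $\|x\|_\nu\le C|Dx|$, where $D=\operatorname{diag}(1,\Sigma)$. By the area formula, the left side of (4.5) is at most
$$C\int_{\mathcal O}1_U(Bv)\,\frac{\det H}{\det A}\,\big|DH^{-1}\mathbb E[wrc]\big|\,\varphi(b(t,v))\,dt\,dv. \tag{4.7}$$

*Step 3: bounds independent of $n$.* Write $v=\Sigma\zeta$. By (4.6),
$$\Sigma^{-1}b=\zeta+\mathbb E[\theta\,\Sigma^{-1}a]/(2\alpha\gamma).$$
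Expanding the square gives $\varphi(b)\le\varphi(v)e^{F(\zeta)}$, where $F$ is the seminorm
$$F(\zeta)=\frac1{2\alpha\gamma_0}\,\mathbb E\sup_{\|y\|\le R^+}\big|\langle\zeta,\Sigma^{-1}\Pi_nB^*\nabla T(\cdot,y)\rangle\big|.$$
Assumption 2.1(3) gives $\mathbf EF\le C$. Since $\|\Sigma^{-1}\Pi_nB^*\|\le\|B\|^{1-\nu}/\sigma$, we also have $\operatorname{Lip}F\le C$. Gaussian concentration [2] yields
$$\mathbf Ee^F\le\exp\big(\mathbf EF+\tfrac12(\operatorname{Lip}F)^2\big)\le C.$$

The same operator bound gives $|\Sigma^{-1}a|+\|\Sigma^{-1}Q\|\le C$. Because
$$\Sigma^{-1}A^{-1}=(2\alpha\gamma)^{-1}(\Sigma^{-1}-\Sigma^{-1}QA^{-1}),$$
Lemma 4.2 applies on $\mathcal O$ with a constant $\Lambda\le C$.

Put $m(r)=(1+|r|)\delta(r)$ and $m_\varepsilon=\varepsilon^{-1}m(\cdot/\varepsilon)$, so that $\|m_\varepsilon\|_{L^1}$ is independent of $\varepsilon$. Then (4.7) is at most
$$C\sum_{k=0}^n\frac{\Lambda^{k+1}}{k!}\sup_{\xi_0,\dots,\xi_k}I_k,$$
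where, with $T_i(\zeta)=T(\xi_i,B\Sigma\zeta)$,
$$I_k=\mathbf E\Big[1_U(B\Sigma\zeta)\,e^{F(\zeta)}\operatorname{vol}(\nabla T_0,\dots,\nabla T_k)\int\prod_{i=0}^km_\varepsilon(T_i-t)\,dt\Big].$$

*Step 4: summation.* It suffices to prove $I_k\le(Cq)^{k+1}$. In case (a) this is Lemma 4.3.

In case (b) there are polynomials $P_i$ of degree at most $q$ with $|T_i-P_i|\le\varepsilon$ and $|\nabla T_i-\nabla P_i|\le C\varepsilon$ whenever $B\Sigma\zeta\in U$. Multilinearity and (4.4) give
$$\operatorname{vol}(\nabla T_0,\dots,\nabla T_k)\le\sum_{\emptyset\ne S\subset\{0,\dots,k\}}(C\varepsilon)^{k+1-|S|}\operatorname{vol}\big((\nabla P_i)_{i\in S}\big).$$
For $i\notin S$ use $\varepsilon m_\varepsilon\le K$. For $i\in S$ use $m_\varepsilon(T_i-t)\le\bar m_\varepsilon(P_i-t)$, where $\bar m(r)=4K(1+|r|)^{-2}$ is rescaled in the same way as $m$. Lemma 4.3 then bounds the contribution of each $S$ by $(Cq)^{k+1}$. There are fewer than $2^{k+1}$ sets $S$. ∎

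### 4.3. Error Bounds

For regular pairs define
$$\mathcal E_\varepsilon(\beta,g)=\sup_{0\le\varepsilon'\le\varepsilon}\|x_{\varepsilon'}-x_0\|_\nu.$$

**Theorem 4.5.** *Let Assumptions 2.1 and 3.1 hold.*

1. *Suppose that every $T(\xi,\cdot)$ is a convex quadratic. Then, for all $R>0$ and $\beta_0\in(0,1)$,*
$$\int_0^{\beta_0}\!\!\int_{\|g\|\le R}\mathcal E_\varepsilon\,d\mu\,d\beta\le C\varepsilon,\qquad0<\varepsilon\le1.$$
*The constant depends only on $R,\beta_0,\alpha,\sigma,\nu,\|B\|,L(\cdot)$ and $\delta$. Moreover, for almost every $(\beta,g)$ and every $\eta>0$,*
$$\|x_\varepsilon-x_0\|_\nu=o\big(\varepsilon|\log\varepsilon|^{1+\eta}\big).$$

2. *Suppose that (3.1) and (4.1) hold. For every compact $\mathcal K\subset\{\|g\|\le R\}$ and $\eta\in(0,1)$, there is $C$ such that*
$$\int_0^{\beta_0}\!\!\int_{\mathcal K}\mathcal E_\varepsilon\,d\mu\,d\beta\le C\varepsilon^{1-\eta},\qquad0<\varepsilon\le1.$$

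*Proof.* Let $g^n$ be the orthogonal projection of $g$ onto $B\mathcal Z_n$. Under $\mu$ we have $g^n=Bb$, where $b$ has density $\varphi$. Let $x^n_\varepsilon$ solve the truncated problem with shift $g^n$. We claim that, uniformly in $n$,
$$\int_0^{\beta_0}\!\!\int_{\mathcal K}\|\partial_\varepsilon x_\varepsilon^n\|_\nu\,d\mu\,d\beta\le C\varepsilon^{-\eta}. \tag{4.8}$$
In part 1 we read $\mathcal K=\{\|g\|\le R\}$ and $\eta=0$, and (4.8) is Proposition 4.4(a) with $q=2$.

In part 2, the set $\{g^n+Bz:g\in\mathcal K,\ n\ge1,\ \|z\|\le\rho\}$ is relatively compact. Cover it by finitely many balls of radius $r_0=e^{-C_1/\eta}/(2L)$ centered in it, and intersect these with $\{\|y\|\le R^+\}$. The cover does not depend on $n$ or $\varepsilon$.

On each piece, Assumption 2.1(1) shows that the Taylor polynomial of degree $q$ approximates $T$ and $\nabla T$ with error at most $L(2Lr_0)^q=Le^{-C_1q/\eta}$. So Proposition 4.4(b) applies with $q=\lceil(\eta/C_1)\log(L/\varepsilon)\rceil$. Since $e^{C_1q}\le e^{C_1}(L/\varepsilon)^\eta$, summing over the cover proves (4.8).

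Almost every $(\beta,g)$ gives a regular pair for the full problem and for all truncated problems, and satisfies $g^n\to g$. Comparison with $(t_{\varepsilon'},\Pi_nz_{\varepsilon'})$ shows that $(x^n_{\varepsilon'})_n$ is a minimizing sequence for $J_{\varepsilon'}$, for each $\varepsilon'\ge0$. By Lemma 4.1, $x^n_{\varepsilon'}\to x_{\varepsilon'}$. Each truncated path is continuous at $0$, so
$$\mathcal E_\varepsilon\le\liminf_{n\to\infty}\int_0^\varepsilon\|\partial_{\varepsilon'}x^n_{\varepsilon'}\|_\nu\,d\varepsilon'.$$
Fatou's lemma and (4.8) give both integral bounds.

In part 1 it follows that, for each $\eta>0$, the sum $\sum_{k\ge1}2^kk^{-1-\eta}\mathcal E_{2^{-k}}$ is integrable over $\{\beta\le\beta_0,\ \|g\|\le R\}$. Its terms therefore tend to zero almost everywhere on this set. Since $\mathcal E_\varepsilon$ is monotone in $\varepsilon$, the last assertion follows by taking countably many $R$, $\beta_0$ and $\eta$. ∎

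## 5. Nonconvex Problems

We make the problem convex by adding a proximal term in finitely many directions. Minimizers of the original problem then solve a finite-dimensional Lipschitz equation. The next lemma converts an averaged bound for that equation into a bound for its solutions.

**Lemma 5.1.** *Let $O\subset\mathbb R^N$ be open and $\eta\in(0,1)$. Let $\Psi_\varepsilon:O\to\mathbb R^N$, $0\le\varepsilon\le1$, have a common Lipschitz constant $\ell$. Suppose that $|\Psi_\varepsilon-\Psi_0|\le\varepsilon^{1-\eta}h$ for $\varepsilon>0$, where $h:O\to[0,\infty]$ is integrable. Then for almost every $b\in\mathbb R^N$, each $c_0\in\Psi_0^{-1}(b)$ has the following properties: $h(c_0)<\infty$, and there are a constant $C$ and a neighborhood of $c_0$, independent of $\varepsilon$, in which every solution of $\Psi_\varepsilon(c)=b$ satisfies $|c-c_0|\le C\varepsilon^{1-\eta}$.*

*Proof.* Almost every point of $O$ is both a differentiability point of $\Psi_0$ and a Lebesgue point of $h$ with finite value. The Lipschitz map $\Psi_0$ sends the remaining points to a null set. Its critical values also form a null set, by the area formula [8]. Let $b$ lie outside both sets, and let $\Psi_0(c_0)=b$.

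There is $\ell_0\in(0,\ell]$ such that $|\Psi_0(c)-b|\ge\ell_0|c-c_0|$ near $c_0$. Suppose that $\Psi_\varepsilon(c)=b$ and that $\tau=|c-c_0|>0$ is small. Then $|\Psi_\varepsilon-\Psi_0|\ge\ell_0\tau/2$ on the ball of radius $\ell_0\tau/(4\ell)$ about $c$. Integrating over this ball gives
$$\tau^{N+1}\le C\varepsilon^{1-\eta}\int_{|c'-c_0|\le2\tau}h(c')\,dc'\le C'\varepsilon^{1-\eta}\tau^N.\qquad∎$$

**Theorem 5.2.** *Let Assumptions 2.1 and 3.1 and condition (3.1) hold. For almost every $(\beta,g)$, the function $J_0$ has a unique minimizer $x_0$, and the following holds. For each $\eta>0$ there are $C,\varepsilon_0>0$, depending on the problem, on $(\beta,g)$ and on $\eta$, such that every minimizer $x_\varepsilon$ of $J_\varepsilon$ satisfies*
$$\|x_\varepsilon-x_0\|_\nu\le C\varepsilon^{1-\eta},\qquad0<\varepsilon\le\varepsilon_0.$$

*Proof.* It suffices to fix $\eta\in(0,1)$ and to consider $\beta\le\beta_0$ and $\|g\|\le R_0$. The map $(\varepsilon,\beta,g)\mapsto\operatorname{argmin}J_\varepsilon$ has a closed graph. Hence the set where the conclusion fails is a Souslin set and is measurable, so we may argue by Fubini's theorem.

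*Step 1: an auxiliary convex problem.* Put $R=R_0^+$. Choose $N$ and $\lambda\in(0,1)$ so that, with
$$\Pi=\Pi_N,\qquad S=\lambda\Pi+(I-\Pi),\qquad\hat B=BS,$$
we have $2L(R^+)^2\|\hat B\|^2\le\alpha\gamma_0$. This is possible because $B$ is compact. The problem with $\hat B$ in place of $B$ satisfies Assumption 2.1, by (2.3), and it satisfies (4.1). We mark its objects with a hat. Its error norm is equivalent to $\|\cdot\|_\nu$.

Write $g=g'+Bb$ with $b\in\mathcal Z_N$ and $g'\perp B\mathcal Z_N$. Under each of $\mu$ and $\hat\mu$, the vector $b$ is a nondegenerate Gaussian independent of $g'$. The law of $g'$ is the same under both. Fix $(\beta,g')$ and define the bounded convex open set
$$O=\{c\in\mathcal Z_N:\|g'+Bc\|<R\}.$$
For $c\in O$, let $\hat z_\varepsilon(c)$ be the auxiliary optimal control for the shift $g'+Bc$, and put
$$\Psi_\varepsilon(c)=c-(\lambda^{-1}-\lambda)\Pi\hat z_\varepsilon(c).$$

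*Step 2: correspondence of minimizers.* Let $(t_\varepsilon,z_\varepsilon)$ be any minimizer of $J_\varepsilon$, $\varepsilon\ge0$, and put
$$c_\varepsilon=b+(1-\lambda^2)\Pi z_\varepsilon.$$
By Lemma 3.2, $c_\varepsilon\in O$. The bijective substitution $z=S\hat z+(1-\lambda^2)\Pi z_\varepsilon$ gives $g'+Bc_\varepsilon+\hat B\hat z=g+Bz$ and
$$\|\hat z\|^2=\|z\|^2+(\lambda^{-2}-1)\|\Pi(z-z_\varepsilon)\|^2-(1-\lambda^2)\|\Pi z_\varepsilon\|^2.$$
Up to a constant, the auxiliary objective at $c_\varepsilon$ is therefore $J_\varepsilon$ plus a nonnegative term that vanishes at $z_\varepsilon$. So $(t_\varepsilon,Sz_\varepsilon)$ minimizes it, and
$$\hat z_\varepsilon(c_\varepsilon)=Sz_\varepsilon,\qquad\Psi_\varepsilon(c_\varepsilon)=b. \tag{5.1}$$

*Step 3: the hypotheses of Lemma 5.1.* In the variable $v=\hat z+c/\lambda$, the auxiliary problem is to minimize
$$\tfrac12\mathcal R_\varepsilon(g'+\hat Bv)+\tfrac\alpha2\|v-c/\lambda\|^2.$$
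Let $v,v'$ be the solutions for $c,c'\in O$ with $|c-c'|\le\lambda$. Testing (4.2) for each problem with the solution of the other, and adding, gives $\|v-v'\|\le2|c-c'|/\lambda$. Since $O$ is convex, $\hat z_\varepsilon$ and $\Psi_\varepsilon$ are Lipschitz on $O$, uniformly in $\varepsilon$.

At regular pairs of the auxiliary problem put
$$h(c)=\sum_{k\ge0}2^{(k+1)(1-\eta)}\hat{\mathcal E}_{2^{-k}}(\beta,g'+Bc),$$
and put $h(c)=\infty$ otherwise. Then $\hat{\mathcal E}_\varepsilon\le\varepsilon^{1-\eta}h$, and so $|\Psi_\varepsilon-\Psi_0|\le C\varepsilon^{1-\eta}h$, for $0<\varepsilon\le1$.

Apply Theorem 4.5(2), with $\eta/2$ in place of $\eta$, to the compact sets $\{g'+Bc:g'\in\mathcal K',\ \|g'+Bc\|\le R\}$, where $\mathcal K'$ is compact. The law of $g'$ is tight, and the Gaussian density of $c$ is bounded below on bounded sets. Hence $h\in L^1(O)$ for almost every $(\beta,g')$. Fix such a pair.

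*Step 4: localization.* The function
$$b\mapsto\min_{v\in\mathcal Z}\big\{\mathcal R_0(g'+Bv)+\alpha\|v\|^2-2\alpha\langle b,\Pi v\rangle\big\}=2\min J_0-\alpha|b|^2$$
is finite and concave on $\mathcal Z_N$. Almost every $b$ is a differentiability point of it and satisfies the conclusion of Lemma 5.1. Fix such a $b$.

By (3.2), $v=b+z_\varepsilon$ attains this minimum up to $C\varepsilon$. So $-2\alpha(b+\Pi z_\varepsilon)$ is a $C\varepsilon$-supergradient at $b$. At a differentiability point, the sets of such supergradients shrink to the gradient as $\varepsilon\to0$. Therefore $c_0$ is the same for all minimizers of $J_0$, and $c_\varepsilon\to c_0$ uniformly in the choice of minimizers.

By (5.1) and Lemma 5.1, $h(c_0)<\infty$ and
$$|c_\varepsilon-c_0|\le C\varepsilon^{1-\eta}$$
for small $\varepsilon$. In particular, the auxiliary problem is regular at $c_0$, so its minimizers $\hat x_\varepsilon(c_0)$ are unique. By Step 2, $x_0$ is unique and $\hat x_0(c_0)=(t_0,Sz_0)$.

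*Step 5: conclusion.* By (5.1) and Step 3,
$$\|Sz_\varepsilon-\hat z_\varepsilon(c_0)\|\le C|c_\varepsilon-c_0|.$$
Let $Y$ and $\hat Y$ be the tracking terms at the auxiliary solutions for $c_\varepsilon$ and $c_0$. They differ by at most $\tau=C'|c_\varepsilon-c_0|$, uniformly in $\xi$.

Optimality gives $\mathbb E\,G((Y-t_\varepsilon)/\varepsilon)=\gamma$. The nonincreasing function $t\mapsto\mathbb E\,G((\hat Y-t)/\varepsilon)$ is therefore at least $\gamma$ at $t_\varepsilon-\tau$ and at most $\gamma$ at $t_\varepsilon+\tau$. It is continuous and equals $\gamma$ only at $\hat t_\varepsilon(c_0)$. Hence $|t_\varepsilon-\hat t_\varepsilon(c_0)|\le\tau$. Altogether,
$$\|x_\varepsilon-x_0\|_\nu\le C|c_\varepsilon-c_0|+C\hat{\mathcal E}_\varepsilon(\beta,g'+Bc_0)\le C(1+h(c_0))\,\varepsilon^{1-\eta}.\qquad∎$$

## 6. Examples

### 6.1. Elliptic Equations with Discontinuous Coefficients

Consider (2.1)–(2.2) with measurable data that satisfy
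$$0<\kappa_-\le\kappa(\xi,x)\le\kappa_+,\qquad0\le\kappa_1(\xi)\le\kappa_+,\qquad\sup_\xi\|f(\xi)\|_{H^{-1}}<\infty,$$
where $\kappa_1(\xi)$ is constant in space. Let $\Omega_c,\Omega_o\subset\Omega$ be nonempty and open, and let $\bar u\in L^2(\Omega_o)$. Take $\mathcal Z=L^2(\Omega_c)$ and $\mathcal X=H^{-1}(\Omega)$, and let $B$ be extension by zero.

**Proposition 6.1.** *Assumption 2.1 holds for every $\nu\in[0,1]$ with $\nu>d/2-1$.*

*Proof.* Weyl's law gives $s_j=O(j^{-1/d})$ for the decreasingly ordered singular values. Hence $\sum s_j^{2+2\nu}$ and $\sum s_j^4$ are finite.

The left side of (2.1) is a strongly monotone polynomial map $H^1_0\to H^{-1}$. Its coefficients are bounded uniformly in $\xi$, and so is the inverse of its derivative at any real $u$. By the contraction principle in the complexified spaces, $y\mapsto u$ extends holomorphically and boundedly to a ball about each real $y$. The radius and the bound are uniform in $\xi$ and $\|y\|\le R$. Cauchy's estimates and polarization give item 1.

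Let $\mathcal A=-\nabla\cdot\kappa(\xi)\nabla$ and $\chi=1_{\Omega_o}$. Up to the Riesz isometry, $\nabla T$ is the adjoint state $p\in H_0^1$. With primes denoting derivatives in a unit direction of $\mathcal X$,
$$p=\mathcal A^{-1}\big(2\chi(u-\bar u)-3\kappa_1u^2p\big),\qquad p'=\mathcal A^{-1}\big(2\chi u'-3\kappa_1(u^2p'+2uu'p)\big). \tag{6.1}$$
The functions $u,u',p,p'$ are bounded in $H^1_0$, uniformly in $\xi$ and $\|y\|\le R$.

We claim that the sets $\{\chi v\}$ and $\{v_1v_2v_3\}$, with $v$ and $v_i$ in the unit ball of $H^1_0$, have finite Gaussian width in $H^{-1}$. For the first set this follows from (2.3), since $v\mapsto\chi v$ has singular values $O(j^{-2/d})$.

For the second, extend by zero to a flat torus containing $\Omega$. The products $\psi=v_1v_2v_3$ are bounded in $L^2\cap W^{1,6/5}$, because $H^1\subset L^6$. Let $(\psi_j)$ be the real trigonometric basis, with $(1-\Delta)\psi_j=\omega_j\psi_j$, and put $W=\sum\omega_j^{-3/2}\zeta_j\psi_j$. The pointwise variances of $W$ and $\nabla W$ are at most $C\sum\omega_j^{-2}$, which is finite for $d\le3$. Hence $\mathbf E\|W\|_{W^{1,6}}<\infty$. The process that defines the width in $H^{-1}$ of the torus satisfies
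$$\Big|\sum_j\zeta_j\omega_j^{-1/2}\!\int\psi\psi_j\Big|=\Big|\int(\psi W+\nabla\psi\cdot\nabla W)\Big|\le C\|W\|_{W^{1,6}}.$$
Restriction to $\Omega$ is bounded between the $H^{-1}$ spaces, so (2.3) proves the claim.

By (6.1), subadditivity and (2.3), the sets of all $p$ and of all $p'$ have bounded width, uniformly in $\xi$. The first bound gives item 3. By (2.3), the second gives a uniform bound on $\|\nabla^2T\|_{HS}$. The trace norm of $B^*\nabla^2TB$ is at most $(\sum s_j^4)^{1/2}\|\nabla^2T\|_{HS}$, which gives item 2. ∎

**Corollary 6.2.** *In this setting, fix $\nu$ as in Proposition 6.1, and let $\delta$ satisfy Assumption 3.1 and (3.1). For almost every $(\beta,g)$ and every $\eta>0$, the minimizers and their states satisfy*
$$|t_\varepsilon-t_0|+\sup_\xi\|u_\varepsilon(\xi)-u_0(\xi)\|_{H^1}=O(\varepsilon^{1-\eta}),\qquad\|z_\varepsilon-z_0\|_{L^2}=O\big(\varepsilon^{\frac1{1+\nu}-\eta}\big).$$

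*Proof.* The state is Lipschitz in the load, and $\|Bz\|\le\|B\|^{1-\nu}\|(0,z)\|_\nu$. Apply Theorem 5.2 and (3.3). ∎

One may take $\nu=0$ for $d=1$, any small $\nu>0$ for $d=2$, and any $\nu$ slightly above $1/2$ for $d=3$. If $\kappa_1=0$, Theorem 4.5(1) applies as well. The equation of [12, Sect. 6.1] is of this type, with $\nu=0$.

Suppose that $\kappa_1=0$ and that $\mathcal A^{-1}:L^2\to H^2$ is bounded uniformly in $\xi$. Then we may instead take $\mathcal X=(H^2\cap H^1_0)^*$ and define $u\in L^2$ by transposition. Now $B$ is Hilbert–Schmidt for all $d\le3$. So Theorem 4.5(1) holds in the full norm of $\mathbb R\times L^2(\Omega_c)$, with $g$ a white noise on $\Omega_c$.

### 6.2. The Burgers Equation

As in [12, Sect. 6.2], consider $-\kappa(\xi)u_{xx}+uu_x=f(\xi)+y$ on $(0,1)$. Let $\kappa$ and $f$ obey the bounds of Section 6.1, and let the Dirichlet data be bounded uniformly in $\xi$. Here $B:L^2\to H^{-1}$ is Hilbert–Schmidt, so only Assumption 2.1(1) needs checking.

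Write $u=u_b+v$, where $u_b$ carries the boundary data, is uniformly bounded in $H^1$, and satisfies $\|u_b\|_{L^2}\le\kappa_-/2$. We have $\int v^2v_x=0$ and $|\int u_bvv_x|\le\frac{\kappa_-}2\|v_x\|_{L^2}^2$. Testing with $v$ thus gives an $H^1$ bound that is uniform in $\xi$ and $\|y\|\le R$. The Leray–Schauder theorem gives existence.

For bounded $a$, the operator $h\mapsto-\kappa h_{xx}+(ah)_x$ from $H_0^1$ to $H^{-1}$ is inverted by integrating once and using an integrating factor. Its inverse is bounded in terms of $\kappa_\pm$ and $\|a\|_\infty$. Taking $a$ to be the mean of two solutions gives uniqueness, and taking $a=u$ gives uniform invertibility of the linearization. The contraction argument of Proposition 6.1 now yields item 1. Hence Theorem 5.2 holds with $\nu=0$, without requiring large viscosity.

### 6.3. Sharpness of the Exponents

**Proposition 6.3.** *Let $\delta$ satisfy Assumption 3.1. Consider $-u_{xx}=f(\xi)+y$ with zero boundary values on $\Omega=\Omega_o=\Omega_c=(0,\pi)$, and let $\bar u=0$ and $\nu=0$. There are two choices of uniformly bounded $f$ with the following properties, for every $\beta\in[1/2,1)$ and all small $\varepsilon$.*

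1. *For the first choice, $\|z_\varepsilon-z_0\|\ge c(\beta,g)\,\varepsilon$ with $c(\beta,g)>0$, for all $g$ in a set of positive $\mu$-measure.*
2. *For the second choice and $g=0$, $\|z_\varepsilon-z_0\|\ge c(\beta)\,\varepsilon^{1/2}|\log\varepsilon|^{-2}$ with $c(\beta)>0$.*

*Proof.* Let $e_j=\sqrt{2/\pi}\sin jx$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Take
$$f(\xi)=\sum_j\big(\tfrac12j^4\lambda_j\xi_j+h_j\big)e_j,$$
with rapidly decaying $\lambda_j\ge0$ and $h_j$. With $g_j=\langle g,e_j\rangle$ and $v_j=h_j+g_j+z_j$,
$$T=\text{const}+\sum_j(j^{-4}v_j^2+\lambda_j\xi_jv_j).$$
The problem is convex, and its optimality conditions are
$$\mathbb E\theta=\gamma,\qquad2(j^{-4}+\alpha)v_j+\gamma^{-1}\lambda_j\mathbb E[\theta\xi_j]=2\alpha(h_j+g_j). \tag{6.2}$$
Here $\theta=G((T-t)/\varepsilon)$ for $\varepsilon>0$. For $\varepsilon=0$, $\theta$ is a subgradient of $(\cdot)^+$ at $T-t$.

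Let $\mathcal I=\{j:\lambda_j>0\}$. Suppose that $2\alpha(h_j+g_j)=\lambda_jm_j$ for $j\in\mathcal I$, where $\sum_{\mathcal I}|m_j|\le1$. For $\varepsilon=0$, set $v_j=0$ on $\mathcal I$ and determine the other $v_j$ from (6.2). Then $T$ is constant in $\xi$. The choices $t=T$ and $\theta=\gamma(1+\sum_{\mathcal I}m_j\xi_j)$ satisfy (6.2), and $\theta\in[0,1]$ because $\gamma\le1/2$. So this point is optimal.

For $\varepsilon>0$, flipping the sign of $\xi_j$ shows that $|\mathbb E[\theta\xi_j]|\le\|\delta\|_\infty\lambda_j|v_j|/\varepsilon$. Then (6.2) gives, for each $j\in\mathcal I$,
$$\|z_\varepsilon-z_0\|\ge|v_j|\ge\frac{\lambda_j|m_j|}{2+2\alpha+\|\delta\|_\infty\lambda_j^2/(\gamma\varepsilon)}.$$
For part 1, take $\lambda_1=1$, all other $\lambda_j=0$, $h=0$, and $0<2\alpha|g_1|\le1$. For part 2, take $\lambda_j=2^{-j}$, $m_j=1/(2j^2)$ and $h_j=\lambda_jm_j/(2\alpha)$, and choose $j$ with $\varepsilon/4<4^{-j}\le\varepsilon$. ∎

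## 7. Conclusions

The exponent $1/2$ cannot be improved for all data, even for a fixed Poisson equation in one dimension. For uniformly analytic problems satisfying Assumption 2.1, and kernels satisfying (3.1), such slow convergence in $\|\cdot\|_\nu$ is confined to a null set of levels and loads. Outside that set every exponent below $1$ is attained, for any input distribution and without convexity.

The results do not decide whether a given pair $(\beta,g)$ is exceptional. Our constants grow rapidly as $\sigma\to0$, and those of Theorem 5.2 are not explicit. We do not know whether the rates hold for every fixed $\beta$ and almost every $g$. We also do not know whether the $L^2$ exponent $2/3$ for controls is optimal for rough coefficients in three dimensions.
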